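\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times,geometry,hyperref}

\newcommand{\ind}[1]{\mathbb I(#1)}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf P}
\newcommand{\vone}{\mathbf 1}
\newcommand{\ve}{\mathbf e}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\assumption}[1]{\textbf{\textit{(A#1)}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{Perfect Spectral Clustering with Almost as Many Covariates as Edges}
\author{Claude}
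\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To find latent communities in a network, one must account for homophily on observed covariates. We determine, up to a factor $n^\eps$, how many covariates can be accounted for. Consider a block model with $n$ nodes, about $N$ edges, and $M$ additive covariates whose total effect is bounded. The covariates are arbitrary and may depend on the communities, subject to an overlap condition. We give a polynomial-time spectral algorithm that is consistent under any regular link function whenever $M=o(N)$ and the degree diverges. In sparse networks of superlogarithmic degree, it clusters perfectly under the usual links. For the log and logit links we prove a converse: for every $\eps>0$, there is a set of $Nn^{\eps}$ discrete covariates for which no estimator does appreciably better than guessing, even when the communities are identifiable. The barrier comes from the nonlinearity of the link. Under the identity link, our guarantees hold for all $M=o(n^2)$, so the covariates may vastly outnumber the edges.
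\end{abstract}

\section{Introduction}

People who share an age group, a neighborhood, or an occupation are linked at a different rate from people who do not \cite{mcpherson}. Unless this observed homophily is accounted for, the communities found in a network may say nothing beyond the recorded traits. The list of effects to account for is often long. A mixing matrix between $L$ neighborhoods has about $L^2/2$ entries. A sociability effect for each of $n$ nodes adds $n$ parameters, and letting each node respond to a trait in its own way adds $n$ more per trait. How many such covariates can a single network support before its latent structure is lost?

Hehir, Niu, and Slavkovi\'c \cite{hehir} study the separation of latent from observed structure in the \emph{additive-covariate stochastic block model} (ACSBM), which adds homophily terms to a stochastic block model \cite{holland} through a link function. They cluster the nodes within each covariate configuration and then match the clusters across configurations. For a fixed number of discrete covariates and the log link, they prove that this recovers every label. They expect the approach to require $o(\sqrt n)$ configurations, which allows fewer than $\frac12\log_2 n$ binary covariates in general. They leave open the cases of growing dimension, continuous covariates, other links, and degree correction.

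We show that the true limit is set by the number of edges. Section~\ref{sec:model} states the model and a structural result that holds for every set of covariates. Section~\ref{sec:procedure} builds an algorithm on this result, and Section~\ref{sec:consistency} gives its guarantees. Section~\ref{sec:lower} shows that no method can go polynomially further under the log or logit link. Section~\ref{sec:discussion} discusses what remains open. All proofs are in Appendix~\ref{appendix}.

\textbf{Related Work.} Spectral methods for the ACSBM were introduced in \cite{mele,mu}, and \cite{hehir} is the closest predecessor of this paper. Several other works let edges depend on both latent and observed factors. The consistency theory of \cite{huang} takes pairwise covariates that are independent of the communities. The convex method of \cite{mamayuan} assumes a positive semi-definite latent structure and a covariate matrix of large stable rank, which excludes homophily on a binary trait. Related low-rank fits appear in \cite{wlz,chandna}. Exact recovery at logarithmic degree is proved in \cite{masuzhang} for a logistic model with a fixed number of covariates, and \cite{kitamura} treats covariates of fixed dimension nonparametrically. Work on degree correction \cite{karrer,jin,gao} handles $n$ nuisance parameters, but of one special form. When the confounder is an unobserved geometry independent of the labels, \cite{asv} recovers communities from eigenvectors deeper in the spectrum. We know of no published guarantee for an arbitrary design with more covariates than nodes, and of no published lower bound on clustering error in terms of the number of covariates adjusted for.

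We borrow several tools. Our first step is a max-norm constrained fit \cite{srebro}, analyzed through Grothendieck's inequality as in \cite{gv}. Overlap and propensity weights come from causal inference \cite{rr}, quantile regression from \cite{kb}, and edge splitting from the exact recovery literature \cite{abh}. Cancelling a node effect by a ratio is familiar from \cite{jin}. The lower bound follows the moment-matching strategy of \cite{vv,wuyang}. The priors whose moments we match are built with ideas from secure computation \cite{fkn,ik}.

\textbf{Contribution.} Let $M$ be the number of covariates and $N$ the order of the number of edges. Under the assumptions of Section~\ref{sec:consistency}, we prove the following.
\begin{itemize}
\item If $M=o(N)$, a polynomial-time algorithm is consistent for every design and every regular link (Theorem~\ref{thm:consistent}). In sparse networks of degree $\omega(\log n)$, it is perfect under the log, logit, and probit links (Theorem~\ref{thm:perfect}). The design needs no rank, incoherence, or sparsity condition. Continuous covariates and degree correction are special cases.
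\item With $Nn^\eps$ discrete covariates, an ACSBM with log or logit link can contain forged communities that cannot be told from the real ones (Theorem~\ref{thm:lower}). The exponent in the first result is therefore optimal at every level of sparsity.
\item Under the identity link, consistency and perfect clustering hold for all $M=o(n^2)$.
\end{itemize}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, $\ind{\cdot}$ for an indicator, $\vone$ for a vector of ones, and $\ve_k$ for a standard basis vector. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$ are the spectral norm, the Frobenius norm, and the largest absolute entry, and $\langle A,A'\rangle=\sum_{ij}A_{ij}A'_{ij}$. The max-norm $\|\Gamma\|_{\rm fac}$ is the least value of $\max_i\|u_i\|_2\max_j\|v_j\|_2$ over factorizations $\Gamma_{ij}=\langle u_i,v_j\rangle$. A \emph{dyad} is a pair $(i,j)$ with $i<j$. Total variation distance is $\TV$. The fraction of misclassified nodes, minimized over relabelings, is $\err(\hat\theta,\theta)$.

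\section{Network Model and Representation}
\label{sec:model}

We work with a version of the ACSBM that allows any real covariates on dyads.

\begin{definition}
\label{def:model}
Let $\theta\in[K]^n$ have membership matrix $\Theta\in\{0,1\}^{n\times K}$, and let $B\in\R^{K\times K}$ be symmetric. Let $X_1,\dots,X_M$ be observed symmetric $n\times n$ matrices with zero diagonal, not all zero. For $\beta\in\R^M$, set
$$
H=\sum_{m=1}^M\beta_mX_m,\qquad \Lambda=\Theta B\Theta^T+H .
$$
Given a sparsity level $\alpha\in(0,1]$ and an increasing function $f$ with $\alpha f(\Lambda_{ij})\in[0,1]$, the undirected network $Y$ has independent edges
$$
Y_{ij}\sim\mathrm{Bernoulli}\big(\alpha f(\Lambda_{ij})\big),\qquad i<j .
$$
We write $N=\alpha n^2$.
\end{definition}

The ACSBM of \cite{mele,hehir} is the case $(X_m)_{ij}=\ind{Z_{im}=Z_{jm}}$ for discrete node covariates $Z_{im}$. Other choices give distances between continuous traits, or the node effects $H_{ij}=u_i+u_j$ of degree correction. The log link is $f(x)=\exp(x)$, the logit link is $f(x)=\exp(x)/(1+\alpha\exp(x))$, and the identity link is $f(x)=x$. The probit link is $f(x)=\alpha^{-1}\Phi(\Phi^{-1}(\alpha)+x/s)$, where the scale $s=\max(1,|\Phi^{-1}(\alpha)|)$ keeps all edge probabilities of the same order.

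The analysis in \cite{hehir} represents the ACSBM as a larger block model. That representation is of no use once every node has its own covariate configuration. We replace it with a description of how the covariates act on vectors.

\begin{definition}
\label{def:U}
Let $V=\mathrm{span}(X_1,\dots,X_M)$ have dimension $p\le M$ and orthonormal basis $E_1,\dots,E_p$. Let $\Sigma=\sum_mE_m^2$. Let $U\subseteq\R^n$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue greater than $\sqrt p$, and let $\Pi$ be the orthogonal projection onto $U^\perp$. Define
$$
\cK=\big\{c\vone+\sqrt n\,(u+Gv):\ u\in U,\ v\in U^\perp,\ G\in V,\ \ |c|,\|u\|_2,\|v\|_2,\|G\|_F\le1\big\}.
$$
\end{definition}

Node effects show why $U$ is needed. If $G_{ij}=u_i+u_j$, then $G\vone$ can be any vector and can imitate any community. For $v\perp\vone$, however, $Gv$ is nearly constant. The next result says that every design behaves this way once a few directions are removed.

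\begin{proposition}
\label{prop:width}
For every design, $\dim U\le\sqrt p$. If $\sigma$ is uniform on $\{\pm1\}^n$, then
$$
\E\sup_{w\in\cK}\frac1n|\langle\sigma,w\rangle|\le4\left(\frac p{n^2}\right)^{1/4}.
$$
\end{proposition}

Thus, as long as $M=o(n^2)$, all vectors that the covariates can produce from $U^\perp$ lie in a set too small to fit random labels.

\section{Proposed Spectral Clustering Procedure}
\label{sec:procedure}

Algorithm~\ref{alg} has three parts. Besides the data, it uses $K$, $\alpha$, $f$, and the quantities $C,\kappa,\eta,f_\infty$ and strata that appear in the assumptions of Section~\ref{sec:consistency}.

Part~1 estimates the matrix $\Lambda$. It does not try to decide which part of $\Lambda$ is latent, and the two summands in its convex program need not be consistent individually.

Part~2 performs the separation. For $v\in U^\perp$, the vector $\Lambda v$ is constant on communities, apart from a term that lies in a multiple of $\cK$. Least squares would not remove this term correctly, because the communities may be correlated with the covariates. A low quantile regression does. Whichever community has the lowest value makes up at least a fraction $\eta$ of the nodes at every covariate value, so the $\eta/2$-quantile surface passes through that community. We use the check function
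$$
\rho(x)=\tfrac\eta2\,x+(-x)_+ .
$$
We do not know in advance which spectral directions are informative, so we use all of them with summable weights.

Part~3 corrects the remaining errors. It counts the edges from each node to each estimated community, with weights that make every community resemble the whole population. The covariates then contribute the same factor, or the same shift, to all $K$ counts of a node, and this contribution can be cancelled without being estimated.

\begin{algorithm}[t]
\caption{Spectral Clustering with Many Covariates}
\label{alg}
\begin{algorithmic}
\STATE Send each edge of $Y$ to $Y'$ or to $Y''$ by an independent fair coin, and let $\alpha':=\alpha/2$
\STATE {}
\STATE \textit{\# Part 1: Estimate $\Lambda$}
\IF{the link is the identity}
\STATE Let $A$ be $Y'/\alpha'$ after deleting all edges at nodes whose degree in $Y'$ exceeds $2\kappa n\alpha'$
\ELSE
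\STATE Let $\bar f$ be an antiderivative of $f$, and let $A:=\hat\Gamma+\hat G$, where $(\hat\Gamma,\hat G)$ minimizes
$$\textstyle\sum_{i<j}\big\{\alpha'\bar f(\Gamma_{ij}+G_{ij})-Y'_{ij}(\Gamma_{ij}+G_{ij})\big\}$$
over $G\in V$ and symmetric $\Gamma$ with $\|G\|_\infty\le C$, $\|\Gamma\|_\infty\le C$, $\|\Gamma\|_{\rm fac}\le C\sqrt K$
\ENDIF
\STATE {}
\STATE \textit{\# Part 2: Separate latent from observed structure}
\STATE Let $v_1,v_2,\dots$ be an orthonormal basis of $U^\perp$ of eigenvectors of $\Pi A^2\Pi$, by decreasing eigenvalue
\FOR{each $s$}
\STATE Let $r^{(s)}$ minimize $\sum_i\rho(r_i)$ over $r=(A-G)v_s/\sqrt n-c\vone$, with $|c|\le C$, $G\in V$, $\|G\|_F\le Cn$
\ENDFOR
\STATE Let $\check\theta$ be an optimal $K$-medoids clustering, in $\ell_1$ distance, of the points $\hat x_i:=(s^{-2}r^{(s)}_i)_s$
\STATE {}
\STATE \textit{\# Part 3: Reclassify by weighted degrees}
\STATE Let $\hat\mu_{jl}$ be the fraction of nodes in the stratum of $j$ to which $\check\theta$ gives label $l$
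\STATE Let $\hat a_{jl}:=\ind{\check\theta_j=l}/\max(\hat\mu_{jl},\eta)$ and $\hat d_{il}:=(n\alpha')^{-1}\sum_jY''_{ij}\hat a_{jl}$
\STATE Let $\hat y_i$ be the vector $(f_\infty^{-1}(\hat d_{il}))_{l\in[K]}$ minus its mean (take $\hat y_i=0$ if this is undefined)
\STATE \textbf{return} the single-linkage clustering $\hat\theta$ of $\hat y_1,\dots,\hat y_n$ into $K$ groups
\end{algorithmic}
\end{algorithm}

\begin{remark}
For fixed $K$, the running time is polynomial in $n$ and $M$. The two minimizations are convex programs. The proofs use their solutions only through feasibility and objective values, so inverse-polynomial accuracy suffices. The medoids can be found by trying all $K$-subsets of the nodes.
\end{remark}

\section{Consistency Results}
\label{sec:consistency}

We analyze the three parts in order.

\textbf{Setting.} The number $K\ge2$ and the matrix $B$ are fixed. The quantities $\alpha$, $f$, $M$, $X_m$, and $\beta$ may change with $n$. We condition on the covariates throughout. Given the covariates, the labels are independent, with unknown probabilities $\mu_{ik}=\Pr(\theta_i=k)$. This holds, for example, if the pairs $(\theta_i,Z_i)$ are independent and the $X_m$ are any functions of $Z_1,\dots,Z_n$. Unless stated otherwise, $\beta$ may depend on $\theta$ in any way.

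\textbf{Assumptions.} Consistency requires three conditions, with positive constants $C,\kappa,\eta$.
\begin{itemize}
\item[\assumption1] $n\alpha\to\infty$, $\|B\|_\infty\le C$, and $\|H\|_\infty\le C$. On $[-2C,2C]$, $|f|\le\kappa$ and $f'\ge1/\kappa$.
\item[\assumption2] No two rows of $B$ differ by a multiple of $\vone$.
\item[\assumption3] $\mu_{ik}\ge\eta$ for all $i$ and $k$.
\end{itemize}
Assumption \assumption1 bounds the total covariate effect and says what we mean by a regular link. Assumption \assumption2 is weaker than the condition in \cite{hehir} that $\exp(B)$ have full rank. It cannot be dropped, since a constant difference between rows can be absorbed by node effects. Assumption \assumption3 is the overlap condition, also used in \cite{hehir}. It prevents the communities from being a function of the covariates.

The sparsity of the network enters the analysis of Parts~1 and~2 only through the following bound.

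\begin{lemma}
\label{lem:part1}
Under \assumption1, $n^{-1}\|A-\Lambda\|_2=O_P\big(((n+M)/N)^{1/4}\big)$. Under the identity link, $n^{-1}\|A-\Lambda\|_2=O_P((n\alpha)^{-1/2})$ for every $M$.
\end{lemma}

Part~2 is deterministic once the labels are drawn. Define weights $a_{ik}=\ind{\theta_i=k}/\mu_{ik}$, and measure how far the weighted communities are from the whole population by
\begin{equation}
\label{eq:gamma}
\gamma=\max_{k\in[K]}\ \sup_{w\in\cK}\ \Big|\frac1n\sum_{i=1}^n(a_{ik}-1)(w_i)_+\Big| .
\end{equation}

\begin{theorem}
\label{thm:separation}
Assume \assumption2, \assumption3, and $\|B\|_\infty\le C$. Then $\E\gamma\le16K\eta^{-1}(M/n^2)^{1/4}$. Moreover, there is a constant $C_1=C_1(B,C,\eta)$ such that for every $\theta$, every $H\in V$ with $\|H\|_F\le Cn$, and every symmetric input $A$, the output of Part~2 satisfies
$$
\err(\check\theta,\theta)\le C_1\big(\gamma+n^{-1}\|A-\Lambda\|_2\big).
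$$
\end{theorem}

In particular, the edge probabilities identify all but $o_P(n)$ labels whenever $M=o(n^2)$. Since $N\le n^2$, Lemma~\ref{lem:part1} and Theorem~\ref{thm:separation} immediately give our first main result.

\begin{theorem}
\label{thm:consistent}
Under \assumption1--\assumption3, for every sequence of designs,
$$
\err(\check\theta,\theta)=O_P\left(\Big(\frac{n+M}{N}\Big)^{1/4}\right).
$$
Under the identity link, $\err(\check\theta,\theta)=O_P\big((n\alpha)^{-1/2}+(M/n^2)^{1/4}\big)$.
\end{theorem}

Perfect clustering needs more. A design with $n$ covariates can control the entire row of one node, and coefficients chosen after seeing $\theta$ could then disguise that node. We therefore return to the sampling scheme of \cite{hehir}, in which $\beta$ is fixed before the labels are drawn. We also ask that the probabilities $\mu_{ik}$ be estimable.
\begin{itemize}
\item[\assumption4] $\beta$ is nonrandom and $n\alpha=\omega(\log n)$. Also, $f\to f_\infty$ uniformly on $[-2C,2C]$, where $f_\infty$ is either the exponential or the identity function.
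\item[\assumption5] There is a known partition of the nodes into $o(n)$ strata such that $\sum_{i,k}|\mu_{ik}-\bar\mu_{ik}|=o(n)$, where $\bar\mu_{ik}$ is the average of $\mu_{jk}$ over the stratum of $i$.
\end{itemize}
The condition on $f$ covers the log and identity links. It also covers the logit and probit links when $\alpha\to0$. Assumption \assumption5 holds with one stratum if the labels are i.i.d.\ and independent of the covariates. It also holds if the $\mu_{ik}$ are a function of an observed category with $o(n)$ levels, or a fixed continuous function of observed traits in a fixed compact subset of Euclidean space. It places no restriction on the covariates that affect the edges.

\begin{theorem}
\label{thm:perfect}
Assume \assumption1--\assumption5. Suppose that $M=o(N)$, or that the link is the identity and $M=o(n^2)$. Then, for every sequence of designs, $\Pr(\err(\hat\theta,\theta)=0)\to1$.
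\end{theorem}

The setting of \cite{hehir} satisfies these conditions, with $M$ fixed and the covariate configurations as strata.

\section{Impossibility Results}
\label{sec:lower}

Theorem~\ref{thm:separation} identifies the communities up to $M=o(n^2)$, and the identity link attains that limit even when $\beta$ has far more entries than $Y$ has edges. One might therefore suspect that the condition $M=o(N)$ is an artifact of Part~1. We show that its exponent cannot be improved. In this section $K=2$, the labels are i.i.d.\ uniform on $\{\pm1\}$, and $\Theta B\Theta^T=b\,\theta\theta^T$.

\begin{theorem}
\label{thm:lower}
Let the link be log or logit, with $\alpha\to0$ and $n\alpha\to\infty$. Fix $\eps>0$ and $b_*>0$. There are constants $b\in[b_*,b_*+\eps]$ and $C$, and for all large $n$ an ACSBM design with $M\le Nn^\eps$ nonrandom discrete node covariates, such that the following hold.
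\begin{itemize}
\item[(a)] For every estimator $\hat\theta$, even one that knows $b$, $\alpha$, and the link, there is a nonrandom $\beta$ with $\|H\|_\infty\le C$ for which
$$\E\,\err(\hat\theta,\theta)\ge\tfrac12-\eps .$$
\item[(b)] One can draw $\beta$ given $\theta$, with $\|H\|_\infty\le C$, so that the law of $Y$ given $\theta$ is within $o(1)$ in total variation of a law that does not depend on $\theta$, uniformly in $\theta$.
\end{itemize}
\end{theorem}

When $n\alpha=\omega(\log n)$, the networks in part~(a) satisfy all of \assumption1--\assumption5. If the degree is $n^{a+o(1)}$, Theorems~\ref{thm:perfect} and~\ref{thm:lower} therefore locate a transition at $M=n^{1+a}$. With polynomially fewer covariates, every label can be recovered efficiently. With polynomially more, no method does appreciably better than guessing in the worst case. The failure is not one of identification: if $\alpha n^\eps\to0$, the hard design has $M=o(n^2)$, and Theorem~\ref{thm:separation} applies to it.

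Both parts follow from the fact that covariates can forge a community effect. For a possibly random symmetric matrix $\Lambda$, let $\cL(\Lambda)$ be the law of the network obtained by drawing $\Lambda$ and then drawing edges with probabilities $\alpha f(\Lambda_{ij})$.

\begin{proposition}
\label{prop:forge}
Take the link, $\alpha$, and $\eps$ as in Theorem~\ref{thm:lower}. There are constants $b_0\in(0,\eps)$ and $C_0$ such that, for all large $n$, there exist
\begin{itemize}
\item an ACSBM design with $M\le Nn^\eps$;
\item a random symmetric matrix $R$ with $\|R\|_\infty\le C_0$;
\item for each $\chi=\pm yy^T$ with $y\in\{\pm1\}^n$, a random $H^\chi\in V$ with $\|H^\chi\|_\infty\le C_0$.
\end{itemize}
These satisfy, for every fixed $C'$, uniformly over $\chi$ and over nonrandom symmetric $\Gamma$ with $\|\Gamma\|_\infty\le C'$,
$$
\TV\big(\cL(\Gamma+H^\chi),\ \cL(\Gamma+b_0\chi+R)\big)\to0 .
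$$
\end{proposition}

One design serves all $2^n$ labelings $y$, and the law of $R$ does not depend on $y$. For part~(a) of the theorem we forge several decoy labelings, which are then exchangeable with the true one. For part~(b) we forge the negative of the true effect.

The construction partitions the dyads into cells in a bounded number of different ways. Each partition has somewhat more than $N$ cells, so a typical cell contains no edge. Every cell carries hidden random signs, and $H^\chi_{ij}$ is proportional to the sum of the signs of the cells containing $(i,j)$. We arrange that certain \emph{products} of these signs are correlated with $\chi_{ij}$. The exponential in the link forms these products, whereas the identity link never does.

The difficulty is that many cells contain two or more edges, and these coincidences could expose the forgery. We deal with them in two steps. First, we show that on a typical edge set the signs reveal nothing except the intended products (Lemma~\ref{lem:sharing}). Second, we give the products a joint law under which the coincidences have exactly no effect on the forged signal (Fact~\ref{fact:flat} and Lemma~\ref{lem:moments}).

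\section{Discussion}
\label{sec:discussion}

The number of covariates that can be separated from latent structure depends on the scale on which they act. When their effects add on the probability scale, the limit is the number of dyads. That order cannot be reached, because one covariate per dyad can reproduce any second labeling exactly. When the effects multiply, the limit drops to the number of edges. In a network of polylogarithmic degree, this is the difference between nearly $n^2$ covariates and roughly $n$.

The results have several limitations. Theorem~\ref{thm:lower} concerns worst-case designs, and particular designs may allow more covariates. It leaves a factor $n^\eps$, and its constant $C$ grows very quickly as $\eps\to0$. We have not determined the critical $M$ for a given value of $C$, nor proved a lower bound for the probit link. For dense logit and probit networks we prove consistency but not perfect clustering. The exponent $1/4$ in Theorem~\ref{thm:consistent} is unlikely to be optimal. Finally, Algorithm~\ref{alg} needs bounds such as $C$ and $\eta$, it is much slower than the method of \cite{hehir}, and we have not evaluated it numerically. The proof of Theorem~\ref{thm:separation} shows that a bounded number of spectral directions suffices, which suggests that a faster version exists.

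\appendix
\section{Appendix}
\label{appendix}

\subsection{Preliminaries}

The upper bounds use the inequalities of Hoeffding and Bernstein, and three other published results. Write $\|W\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^n}x^TWy$.

\begin{fact}[Grothendieck's inequality; see \cite{gv}]
\label{fact:groth}
For real $n\times n$ matrices, $|\langle W,\Gamma\rangle|\le2\|\Gamma\|_{\rm fac}\|W\|_{\infty\to1}$.
\end{fact}

\begin{fact}[\cite{llv}]
\label{fact:llv}
Let $Y$ be a network with independent edges, and let $d=n\max_{ij}\E Y_{ij}$. With probability at least $1-1/n$, the following holds. If $\tilde Y$ is obtained by deleting all edges at a set of at most $10n/d$ nodes, and has maximum degree $d'$, then $\|\tilde Y-\E Y\|_2\le c\,(\sqrt d+\sqrt{d'})$ for a universal constant $c$.
\end{fact}

\begin{fact}[Symmetrization and contraction; {\cite[Lemma 6.3, Theorem 4.12]{lt}}]
\label{fact:contraction}
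Let $a_1,\dots,a_n\in[0,1/\eta]$ be independent, let $\cK\subset\R^n$ be compact, and let $\sigma$ be uniform on $\{\pm1\}^n$. Then
$$
\E\sup_{w\in\cK}\Big|\sum_i(a_i-\E a_i)(w_i)_+\Big|\le\frac4\eta\,\E\sup_{w\in\cK}|\langle\sigma,w\rangle| .
$$
\end{fact}

The lower bound uses three algebraic facts. A polynomial is \emph{multi-affine} if it has degree at most one in each variable. The first fact uses the polar form of a univariate polynomial \cite{ramshaw}.

\begin{fact}
\label{fact:flat}
Let $0<x_1<\dots<x_{r_0}$ and $v_1,\dots,v_{r_0}$ be rational, and let $L\ge2r_0(\nu+1)$. There is an odd multi-affine polynomial $\psi$ in $L$ variables, with rational coefficients, such that for each $r$, $\psi(u)=v_r$ whenever at most $\nu$ coordinates of $u$ differ from $x_r$.
\end{fact}
\begin{proof}
By Hermite interpolation, there is a unique polynomial $Q$ of degree less than $2r_0(\nu+1)$ with $Q(\pm x_r)=\pm v_r$ whose first $\nu$ derivatives vanish at all the points $\pm x_r$. Its coefficients are rational, and it is odd by uniqueness. For any $x$, expand $Q(y)=\sum_jq_j(x)(y-x)^j$ and set
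$$
\psi(u)=\sum_jq_j(x)\binom Lj^{-1}\mathrm{el}_j(u_1-x,\dots,u_L-x),
$$
where $\mathrm{el}_j$ is the $j$-th elementary symmetric polynomial. This polynomial is symmetric and multi-affine, and $\psi(y,\dots,y)=Q(y)$. These properties determine it, so it does not depend on $x$. Taking $x=0$ shows that it is odd and rational. Now take $x=x_r$. The terms with $1\le j\le\nu$ have $q_j=0$. The terms with $j>\nu$ vanish if at most $\nu$ coordinates differ from $x_r$. Only $q_0=v_r$ remains.
\end{proof}

The second fact is a degree reduction in the spirit of \cite{ik}.

\begin{fact}
\label{fact:cubic}
Let $P$ be the law of $\phi(w)$, where $\phi:\F_2^D\to\F_2^L$ and $w$ is uniform. There is a polynomial map over $\F_2$ of degree at most three whose value at a uniform input has law $c_DP+(1-c_D)\mathrm{Unif}(\F_2^L)$, where $c_D=2^{-(2^D-D-1)}$.
\end{fact}
\begin{proof}
Take variables $w_S\in\F_2$ for nonempty $S\subseteq[D]$. For $|S|\ge2$, take variables $v_S\in\F_2^L$ and let $g_S=w_S+w_{S\setminus\{\max S\}}w_{\{\max S\}}$. Write $\phi$ as a multi-affine polynomial, and replace the monomial indexed by $S$ with $w_S$. This gives an affine map $\tilde\phi$. The required map is $\tilde\phi+\sum_Sg_Sv_S$. Given $w_{\{1\}},\dots,w_{\{D\}}$, exactly one choice of the other $w_S$ makes every $g_S$ vanish. That choice has probability $c_D$ and gives the output $\phi(w_{\{1\}},\dots,w_{\{D\}})$. Under any other choice the output is uniform.
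\end{proof}

\begin{fact}
\label{fact:even}
Let $\mathcal A$ be a nonempty subset of a finite product set. Suppose that in each of $j$ coordinate directions, every line meets $\mathcal A$ in an even number of points. Then $|\mathcal A|\ge2^j$.
\end{fact}
\begin{proof}
One of these $j$ coordinates takes at least two values on $\mathcal A$. Fixing it at either value gives a nonempty set with the same property in the other $j-1$ directions. The claim follows by induction.
\end{proof}

\subsection{Proofs of Results}

\subsubsection{Representation Result}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
The matrix $\Sigma$ is positive semi-definite with trace $p$. Hence $\dim U\le\sqrt p$, and by definition $\|\Pi\Sigma\Pi\|_2\le\sqrt p$. Let $Q=\sum_mE_m\sigma\sigma^TE_m$. Taking suprema over $G$ and $v$ as in Definition~\ref{def:U},
$$
\sup_{G,v}\,(\sigma^TGv)^2=\sup_v\sum_m(\sigma^TE_mv)^2=\|\Pi Q\Pi\|_2\le\sqrt p+\|Q-\Sigma\|_F .
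$$
Set $Q^{ij}=\sum_mE_m\ve_i\ve_j^TE_m$, so that $Q-\Sigma=\sum_{i<j}\sigma_i\sigma_j(Q^{ij}+Q^{ji})$. The $(k,l)$ entry of $Q^{ij}$ is $\sum_m(E_m)_{ki}(E_m)_{jl}$. This is the $((k,i),(j,l))$ entry of the orthogonal projection of $\R^{n\times n}$ onto $V$, whose squared Frobenius norm is $p$. Therefore
$$
\E\|Q-\Sigma\|_F^2=\sum_{i<j}\|Q^{ij}+Q^{ji}\|_F^2\le2\sum_{i,j}\|Q^{ij}\|_F^2=2p .
$$
It follows that $\E\sup_{G,v}|\sigma^TGv|\le(1+\sqrt2)^{1/2}p^{1/4}$. Also $\E\sup_u|\sigma^Tu|\le\sqrt{\dim U}\le p^{1/4}$ and $\E|\sigma^T\vone|\le\sqrt n$. The three contributions to $\E\sup_{w\in\cK}|\langle\sigma,w\rangle|$ sum to at most $4\sqrt n\,p^{1/4}$.
\end{proof}

\subsubsection{Consistency of Part 1}

\begin{proof}[Proof of Lemma~\ref{lem:part1}]
Condition on $\theta$ and $\beta$. The network $Y'$ follows Definition~\ref{def:model} with $\alpha'$ in place of $\alpha$. Let $W=Y'-\E Y'$ and $D=A-\Lambda$.

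Consider first the convex program. The pair $(\Theta B\Theta^T,H)$ is feasible, because $B_{\theta_i\theta_j}=\langle\ve_{\theta_i},B\ve_{\theta_j}\rangle$. Compare its objective value with the optimal one, and use $\bar f''\ge1/\kappa$ and then Fact~\ref{fact:groth}. This gives
$$
\frac{\alpha'}{2\kappa}\sum_{i\ne j}D_{ij}^2\le\langle W,D\rangle\le2Cn\Big(\sum_m\langle W,E_m\rangle^2\Big)^{1/2}+4C\sqrt K\,\|W\|_{\infty\to1}.
$$
Each $\langle W,E_m\rangle$ has mean zero and variance at most $\kappa\alpha$, so the first term is $O_P(\sqrt{MN})$. For sign vectors $x,y$, the quantity $x^TWy$ is a sum of independent centered terms bounded by $2$, with total variance at most $\kappa N$. Since $N\ge n$ for large $n$, Bernstein's inequality and a union bound over $4^n$ pairs give $\|W\|_{\infty\to1}=O_P(\sqrt{nN})$. The diagonal contributes $O(n)$ to $\|D\|_F^2$. Hence
$$
\|D\|_2^2\le\|D\|_F^2=O_P\big(n^2\sqrt{(n+M)/N}\big).
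$$

Now take the identity link, and let $\bar d=\kappa n\alpha'$. By a Chernoff bound, each node has degree above $2\bar d$ with probability at most $\exp(-\bar d/3)$. Since $\bar d\to\infty$, Markov's inequality shows that at most $10n/\bar d$ nodes do so, with probability tending to one. Fact~\ref{fact:llv} gives $\|A-\E Y'/\alpha'\|_2=O_P(\sqrt{n/\alpha})$. Finally, $\E Y'/\alpha'$ differs from $\Lambda$ by a bounded diagonal matrix. This proves the second bound, which implies the first because $(n\alpha)^{-1}=n/N\to0$.
\end{proof}

\subsubsection{Consistency of Part 2}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
We have $\E a_{ik}=1$ and $0\le a_{ik}\le1/\eta$. The bound on $\E\gamma$ thus follows from Fact~\ref{fact:contraction} and Proposition~\ref{prop:width}.

Let $\delta=\|A-\Lambda\|_2/n$. We may assume that $\gamma+\delta$ is below a small constant depending on $(B,C,\eta)$, since otherwise the claim holds by enlarging $C_1$. Write $a_k=(a_{ik})_i$. The set $\cK$ is symmetric and contains $\vone$, and $x=x_+-(-x)_+$. So \eqref{eq:gamma} implies
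\begin{equation}
\label{eq:linear}
|\langle a_k,\vone\rangle-n|\le\gamma n,\qquad|\langle a_k-\vone,w\rangle|\le2\gamma n\quad\text{for all }w\in\cK .
\end{equation}

\emph{Step 1: the residuals are nearly constant on communities.} Fix $s$ and let $v=v_s$. Define $x=x^{(s)}=B\Theta^Tv/\sqrt n$, so that $\|x\|_\infty\le C$. Then
$$
Av/\sqrt n=\Theta x+Hv/\sqrt n+z,\qquad z=(A-\Lambda)v/\sqrt n,\qquad\|z\|_1\le\delta n .
$$
Let $k$ minimize $x_k$, and put $h=\Theta x-x_k\vone$. This vector is nonnegative and vanishes on community $k$. The feasible point $(c,G)=(x_k,H)$ has residual $h+z$. An optimal point $(\hat c,\hat G)$ has residual $r^{(s)}=h+z-w$, where
$$
w=(\hat c-x_k)\vone+(\hat G-H)v/\sqrt n\in2C\cK .
$$
The function $\rho$ is $1$-Lipschitz, and $\ind{\theta_i=k}\ge\eta a_{ik}$. Optimality and \eqref{eq:gamma} therefore give
$$
\begin{aligned}
2\delta n&\ge\sum_i\big[\rho(h_i-w_i)-\rho(h_i)\big]=\sum_i\Big[(w_i-h_i)_+-\frac\eta2w_i\Big]\\
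&\ge\sum_i\Big[\eta\,a_{ik}(w_i)_+-\frac\eta2w_i\Big]\ge\frac\eta2\|w\|_1-2C\eta\gamma n .
\end{aligned}
$$
Hence $\|r^{(s)}-h\|_1\le(4C\gamma+5\delta/\eta)n$. Define centers $c_l=\big(s^{-2}(x^{(s)}_l-\min_kx^{(s)}_k)\big)_s$ for $l\in[K]$. Since $\sum_ss^{-2}\le2$,
\begin{equation}
\label{eq:within}
\sum_i\|\hat x_i-c_{\theta_i}\|_1\le\delta'n,\qquad\delta'=8C\gamma+10\delta/\eta .
\end{equation}

\emph{Step 2: the centers are separated.} For $k\ne l$, let $\xi_{kl}=(a_k-a_l)/\sqrt n$. Then $\|\xi_{kl}\|_2\le1/\eta$, and \eqref{eq:linear} gives
\begin{equation}
\label{eq:xi}
\|\Theta^T\xi_{kl}/\sqrt n-(\ve_k-\ve_l)\|_1\le2\gamma,\qquad\|(I-\Pi)\xi_{kl}\|_2\le4\gamma,\qquad\|\Pi H\xi_{kl}\|_2\le4C\gamma n .
\end{equation}
Fix $k\ne l$. Let $g=B(\ve_k-\ve_l)$ and $y=\Pi\Theta g/\sqrt n$. Then $\|g\|_\infty\le2C$ and $x^{(s)}_k-x^{(s)}_l=\langle y,v_s\rangle$. We show that $y$ is not small, and that it lies mostly in the leading spectral directions.

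By \assumption2, there are $k'\neq l'$ with $g_{k'}-g_{l'}\ge\Delta$, where $\Delta>0$ depends only on $B$. The first two bounds in \eqref{eq:xi} give $\langle y,\xi_{k'l'}\rangle\ge\Delta-12C\gamma$. Hence
$$
\|y\|_2\ge\eta(\Delta-12C\gamma).
$$
Next, write $A=\Theta B\Theta^T+H+(A-\Lambda)$. The first and third bounds in \eqref{eq:xi} give
$$
\|\Pi A\xi_{kl}/n-y\|_2\le6C\gamma+\delta/\eta .
$$
The vectors $Av_s$ are orthogonal, and their norms are the leading singular values of $A\Pi$. Since $\|\Lambda\|_F\le2Cn$, Weyl's inequality gives $\|Av_s\|_2\le(2C/\sqrt{s_0}+\delta)n$ for any $s>s_0\ge1$. As $\langle\Pi A\xi_{kl},v_s\rangle=\langle\xi_{kl},Av_s\rangle$, we obtain
$$
\Big(\sum_{s>s_0}\langle y,v_s\rangle^2\Big)^{1/2}\le6C\gamma+\frac{2\delta}\eta+\frac{2C}{\eta\sqrt{s_0}} .
$$
Choose a constant $s_0$ that makes the last term at most $\eta\Delta/4$. For small $\gamma+\delta$, it follows that $\sum_{s\le s_0}|\langle y,v_s\rangle|\ge\eta\Delta/2$. Therefore $\|c_k-c_l\|_1\ge\Delta_0:=\eta\Delta/(2s_0^2)$.

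\emph{Step 3: clustering.} By \eqref{eq:linear}, each community has at least $\eta(1-\gamma)n$ nodes. Choose from each community the point closest to its center. By \eqref{eq:within}, these medoids have total cost at most $2\delta'n$. The optimal medoids $\hat c_1,\dots,\hat c_K$ thus satisfy $\sum_i\|\hat c_{\check\theta_i}-c_{\theta_i}\|_1\le3\delta'n$.

Call node $i$ bad if its term in this sum is at least $\Delta_0/2$. There are at most $6\delta'n/\Delta_0$ bad nodes, which is less than the size of any community. So each of the $K$ disjoint open balls of radius $\Delta_0/2$ around the centers contains a medoid, and hence exactly one. Under this matching of medoids to communities, only bad nodes are misclassified.
\end{proof}

\subsubsection{Consistency of Part 3}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
By Theorem~\ref{thm:consistent}, $\check\theta$ misclassifies $o_P(n)$ nodes after a relabeling that depends only on $(\theta,Y')$. We adopt this relabeling, which only permutes the coordinates of all the $\hat y_i$.

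We first compare the estimated and true weights. Let $\tilde\mu_{jl}$ be the true frequency of label $l$ in the stratum of $j$. The sum $\sum_j|\hat\mu_{jl}-\tilde\mu_{jl}|$ is at most the number of misclassified nodes. If the strata have sizes $n_1,n_2,\dots$, then $\E\sum_j|\tilde\mu_{jl}-\bar\mu_{jl}|\le\sum_s\sqrt{n_s}=o(n)$, by Cauchy--Schwarz. The map $x\mapsto1/\max(x,\eta)$ is bounded and Lipschitz, so \assumption3 and \assumption5 give
$$
\sum_j|\hat a_{jl}-a_{jl}|=o_P(n).
$$
Given $(\theta,Y')$, the edges of $Y''$ are independent with means at most $\kappa\alpha$. By Bernstein's inequality and a union bound, with probability tending to one,
$$
\max_i\sum_jY''_{ij}|\hat a_{jl}-a_{jl}|\le2\kappa\alpha\sum_j|\hat a_{jl}-a_{jl}|+O(\log n),
$$
and the right side is $o_P(n\alpha)$.

Given $\theta$ alone, Bernstein's inequality and $n\alpha=\omega(\log n)$ give
$$
\max_{i,l}\Big|\frac1{n\alpha'}\sum_jY''_{ij}a_{jl}-\frac1n\sum_ja_{jl}f(B_{\theta_il}+H_{ij})\Big|=o_P(1).
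$$
Since $H$ is nonrandom, Hoeffding's inequality over the labels gives
$$
\max_{i,k,l}\Big|\frac1n\sum_j(a_{jl}-1)f(B_{kl}+H_{ij})\Big|=O_P\big(\sqrt{\log n/n}\big).
$$
Combining the last three displays, uniformly in $i$ and $l$,
$$
\hat d_{il}=\frac1n\sum_jf_\infty(B_{\theta_il}+H_{ij})+o_P(1)=f_\infty(B_{\theta_il}+h_i)+o_P(1),
$$
where $h_i=f_\infty^{-1}\big(n^{-1}\sum_jf_\infty(H_{ij})\big)\in[-C,C]$. The second equality holds because $f_\infty$ is the exponential or the identity. Centering removes $h_i$. So $\hat y_i$ converges, uniformly in $i$, to row $\theta_i$ of $B$ minus its mean. These $K$ limits are distinct by \assumption2, and all of them occur with probability tending to one. Single linkage then returns the true partition.
\end{proof}

\subsubsection{Forging Communities}

This subsection proves Proposition~\ref{prop:forge}. Fix the following constants, which depend only on $\eps$:
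$$
t=\lceil7/\eps\rceil,\qquad r_0=2t,\qquad m_0=2t+1,\qquad\nu=\binom{m_0}2(2t-1),\qquad L=2r_0(\nu+1).
$$
Let $q$ be a prime in $[n^{1/t},2n^{1/t}]$, and take $n$ large enough that $q>L$ and $n\alpha\ge1$.

If $\alpha>1/q$, use one covariate for each dyad, on which only the two nodes of that dyad agree. Then $M\le n^2\le qN\le Nn^\eps$ for large $n$. We can take $R=0$ and $H^\chi=b_0\chi$ off the diagonal, for any $b_0$. From now on assume $\alpha\le1/q$.

Let $d_0$ be the least integer with $\alpha q^{2t-d_0}\le1/q$, and let $d=d_0+4$. Since $q^{-t}\le\alpha\le1/q$,
\begin{equation}
\label{eq:d0}
t+1\le d_0\le2t,\qquad q^{d}<\alpha q^{2t+6}=O(Nn^{6/t}).
\end{equation}

\textbf{The design.} Give the nodes distinct addresses in $\F_q^t$, and let $\cD$ be the set of dyads. For $e=(i,j)\in\cD$, consider the polynomial over $\F_q$ of degree less than $2t$ whose values at $1,\dots,2t$ list the address of $i$ followed by that of $j$. Let $\lambda_s(e)$ be its value at $s\in[L]$. We call $\lambda_1(e),\dots,\lambda_L(e)$ the \emph{coordinates} of $e$. Any $2t$ coordinates determine the dyad. For $T\subseteq[L]$, a \emph{$T$-cell} is a nonempty level set of $\lambda_T=(\lambda_s)_{s\in T}$ in $\cD$. We identify functions on $\cD$ with symmetric matrices with zero diagonal.

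\begin{lemma}
\label{lem:design}
For large $n$, there is an ACSBM design with $M\le Nn^\eps$ whose span $V$ contains the indicator of every $T$-cell with $|T|=d$.
\end{lemma}
\begin{proof}
Coordinates are linear in the two addresses. So a cell has the form $\{i<j:\lambda'(i)=\lambda''(j)\}$ for some functions $\lambda',\lambda''$ on the nodes. Write the node indices in binary with a common number of digits, most significant first, and fix a position $u$. Let $Z_i$ consist of the first $u-1$ digits of $i$, together with $\lambda'(i)$ if the $u$-th digit is $0$ and $\lambda''(i)$ if it is $1$. Let $Z_i'$ consist of $Z_i$ and the $u$-th digit. Then $\ind{Z_i=Z_j}-\ind{Z'_i=Z'_j}$ is the indicator of those dyads in the cell whose indices first differ at position $u$. Summing over $u$ expresses the cell with $O(\log n)$ covariates. There are at most $2^Lq^d$ cells, and $6/t<\eps$, so \eqref{eq:d0} completes the proof.
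\end{proof}

\textbf{Thin sets.} Two dyads \emph{collide} if they agree in at least $d_0$ coordinates. A set $F\subseteq\cD$ is \emph{thin} if every component of the collision graph on $F$ has at most $m_0$ dyads. Subsets of thin sets are thin.

\begin{lemma}
\label{lem:thin}
If $\Omega$ contains each dyad independently with probability $\bar\alpha=O(\alpha)$, then $\Omega$ is thin with probability $1-O(1/q)$.
\end{lemma}
\begin{proof}
A dyad collides with at most $2^Lq^{2t-d_0}$ others. So at most $n^2m_0!\,(2^Lq^{2t-d_0})^{m_0}$ sets of $m_0+1$ dyads are connected. Since $\alpha q^{2t-d_0}\le1/q$, the expected number of them inside $\Omega$ is $O(n^2q^{-m_0})=O(1/q)$.
\end{proof}

Let $\cC$ be a component of a thin set $F$. Say that $z\in[L]$ \emph{separates} $\cC$ if $\lambda_z$ is injective on $\cC$. Distinct dyads agree in at most $2t-1$ coordinates, so all but at most $\nu$ values of $z$ separate $\cC$. If $|T|\ge d_0$, then a $T$-cell meets at most one component of $F$. Consequently:
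\begin{equation}
\label{eq:alone}
\begin{gathered}
\text{if $|T|\ge d_0$ and some element of $T$ separates $\cC$,}\\
\text{then each $e\in\cC$ is the only dyad of $F$ in its $T$-cell.}
\end{gathered}
\end{equation}

\textbf{Sharing a function among cells.} Call $\tau:\cD\to\F_2$ \emph{local} if it is a sum of functions that each depend on at most $d-1$ coordinates. For $z\in[L]$, let $\cT_z$ be the family of $d$-subsets of $[L]$ that contain $z$. It has $k_0=\binom{L-1}{d-1}$ members. A \emph{$z$-sharing} of $\tau$ assigns a bit to each $T$-cell, separately for each $T\in\cT_z$, so that
$$
\sum_{T\in\cT_z}x_T(e)=\tau(e)\qquad\text{for all }e\in\cD .
$$
Here $x_T(e)$ is the bit of the $T$-cell containing $e$. Every local function has a $z$-sharing, because any $d-1$ coordinates lie in some $T\in\cT_z$. The next lemma says that, on a thin set, a random sharing reveals only the values of $\tau$ on that set.

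\begin{lemma}
\label{lem:sharing}
Let $F$ be thin, let $\tau$ be local, and draw a $z$-sharing of $\tau$ uniformly at random. With respect to the uniform distribution, the bits of the cells that meet $F$ have density
$$
\prod_{e\in F}2\,\mathbb I\Big(\sum_{T\in\cT_z}x_T(e)=\tau(e)\Big).
$$
\end{lemma}
\begin{proof}
In this proof, a cell is tagged with its type $T\in\cT_z$, and we identify sets of cells meeting $F$ with vectors over $\F_2$. Let $\mathcal N$ be the space of $z$-sharings of the zero function, restricted to the cells meeting $F$. The bits in question are uniform on a coset of $\mathcal N$. For $e\in F$, let $\omega_e$ be the set of the $k_0$ cells containing $e$. The vectors $\omega_e$ lie in $\mathcal N^\perp$, and they are linearly independent by \eqref{eq:alone}. It suffices to show that they span $\mathcal N^\perp$.

Let $\omega\in\mathcal N^\perp$. Take a set $S\ni z$ of size $d-1$, an $S$-cell $Q$, and distinct $s,s'\notin S$. Put a $1$ on all $(S\cup\{s\})$-cells and all $(S\cup\{s'\})$-cells inside $Q$, and a $0$ elsewhere. Each dyad in $Q$ is covered twice, so this is a sharing of zero. Therefore:
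\begin{equation}
\label{eq:parity}
\begin{gathered}
\text{the number of $(S\cup\{s\})$-cells of $\omega$ inside $Q$}\\
\text{has the same parity for all $s\notin S$.}
\end{gathered}
\end{equation}

For each component $\cC$, choose a separating coordinate $z_\cC\ne z$. Let $e\in\cC$, and suppose $S$ contains both $z$ and $z_\cC$. By \eqref{eq:alone}, the $S$-cell of $e$ contains no other dyad of $F$. So \eqref{eq:parity} says that $\omega$ contains the $(S\cup\{s\})$-cell of $e$ either for all $s\notin S$ or for none. Any two $d$-sets containing $z$ and $z_\cC$ are connected by exchanging one element at a time while keeping these two. Hence, among the cells of $e$ whose type contains $z_\cC$, the set $\omega$ contains all or none. Add $\omega_e$ to $\omega$ for each $e$ for which it contains all. The resulting vector $\omega'\in\mathcal N^\perp$ has, for every $\cC$, no cell that meets $\cC$ and whose type contains $z_\cC$.

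We claim that $\omega'=0$. Otherwise $\omega'$ contains a $T$-cell meeting some $\cC$, and necessarily $z_\cC\notin T$. Let $\mathcal A\subseteq\F_q^T$ be the set of values of $\lambda_T$ on the $T$-cells of $\omega'$ that meet $\cC$. Then $1\le|\mathcal A|\le m_0$. For $s\in T\setminus\{z\}$, a line in direction $s$ through a point of $\mathcal A$ corresponds to an $S$-cell $Q$, with $S=T\setminus\{s\}$. This cell meets $\cC$ and no other component. So $\omega'$ has no $(S\cup\{z_\cC\})$-cell inside $Q$, and by \eqref{eq:parity} the line contains an even number of points of $\mathcal A$. Fact~\ref{fact:even} now gives $|\mathcal A|\ge2^{d-1}\ge2^{t+4}>m_0$, a contradiction.
\end{proof}

\textbf{Local noise.} For $r\in[r_0]$, let
$$
x_r=\Big(\frac{4^r-1}{4^r+1}\Big)^{k_0}.
$$
For $h\in[r_0]$, let $\psi_h$ be the polynomial of Fact~\ref{fact:flat} with values $v_r=\ind{r\ge h}$.

\begin{lemma}
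\label{lem:noise}
There is a constant $c\in(0,\tanh\eps)$, depending only on $\eps$, with the following property. For each $h\in[r_0]$ there are random local functions $\zeta_1,\dots,\zeta_L$ such that, for every thin $F$, the vectors $\big((-1)^{\zeta_z(e)}\big)_{z\in[L]}$ for $e\in F$ are i.i.d.\ with mass function $2^{-L}(1+c\psi_h)$ on $\{\pm1\}^L$.
\end{lemma}
\begin{proof}
As $n$ varies, $d_0$ takes finitely many values, so only finitely many polynomials $\psi_h$ occur. Choose a positive integer $A_0$ such that every $A_0\psi_h$ is integer-valued on $\{\pm1\}^L$. Each $\psi_h$ is odd and so sums to zero there. For a large constant $D_0$, the function $2^{-L}(1+2^{-D_0}A_0\psi_h)$ is therefore a mass function whose values are multiples of $2^{-D}$, where $D=L+D_0$. It is thus the law of a function of $D$ uniform bits. Identify $\F_2$ with $\{\pm1\}$ by $x\mapsto(-1)^x$. Fact~\ref{fact:cubic} gives a map of degree at most three whose value at a uniform input has mass function $2^{-L}(1+c\psi_h)$, with $c=c_D2^{-D_0}A_0$. This value of $c$ is the same for all the polynomials, and $c<\tanh\eps$ if $D_0$ is large.

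It remains to supply the inputs. For each $z\in[L]$, assign independent uniform bits to the $([d_0]\cup\{z\})$-cells. Let $u(e)$ be the sum of the $L$ bits of the cells containing $e$. By \eqref{eq:alone}, for each $e\in F$ this sum includes a bit used by no other dyad of $F$. So the $u(e)$, $e\in F$, are i.i.d.\ uniform. Use an independent copy of $u$ for each input of the cubic map, and call the outputs $\zeta_1(e),\dots,\zeta_L(e)$. A product of at most three copies of $u$ expands into terms that each depend on at most $d_0+3=d-1$ coordinates. Hence every $\zeta_z$ is local.
\end{proof}

\textbf{The forged effect.} Write $\chi_e=(-1)^{\tau(e)}$. The function $\tau$ is a constant plus a function of the first address plus a function of the second, so it is local. Independently for each $h\in[r_0]$, do the following. Draw $\zeta_1,\dots,\zeta_L$ from Lemma~\ref{lem:noise}. Given these, draw for each $z$ an independent uniform $z$-sharing $(x_{z,T})_{T\in\cT_z}$ of $\tau+\zeta_z$. Set
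$$
\sigma_{z,T}(e)=(-1)^{x_{z,T}(e)},\qquad G^{(h)}_e=(\log2)\sum_{z\in[L]}\sum_{T\in\cT_z}\sigma_{z,T}(e).
$$
Define independent matrices $\bar G^{(h)}$ by the same formula, but with the signs of all cells independent and uniform. Finally, let
$$
b_0=\operatorname{artanh}c,\qquad H^\chi=\sum_{h=1}^{r_0}G^{(h)},\qquad R_e=\tfrac12\log(1-c^2)+\sum_{h=1}^{r_0}\bar G^{(h)}_e .
$$
Then $b_0\in(0,\eps)$, and $H^\chi\in V$ by Lemma~\ref{lem:design}. The law of $R$ does not involve $\chi$. The entries of $H^\chi$ and $R$ are bounded by a constant $C_0\ge b_0$ depending only on $\eps$.

\begin{lemma}
\label{lem:moments}
Let $r\in\{0,\dots,r_0\}^{\cD}$ have thin support, and write $r\cdot G=\sum_er_eG_e$. Then
$$
\E\exp(r\cdot H^\chi)=\E\exp\big(r\cdot(b_0\chi+R)\big).
$$
\end{lemma}
\begin{proof}
Let $F$ be the support of $r$, and fix $h$. Let $\pi(e)\in\{\pm1\}^L$ have coordinates $\pi_z(e)=\prod_{T\in\cT_z}\sigma_{z,T}(e)$. By Lemma~\ref{lem:sharing}, given the noise, the signs of the cells meeting $F$ have density
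$$
\prod_{e\in F}2^L\,\mathbb I\big(\pi_z(e)=\chi_e(-1)^{\zeta_z(e)}\text{ for all }z\big)
$$
with respect to independent uniform signs. Average over the noise using Lemma~\ref{lem:noise}. Since $\psi_h$ is odd, the density becomes $\prod_{e\in F}\big(1+c\chi_e\psi_h(\pi(e))\big)$. Hence
$$
\E\exp(r\cdot G^{(h)})=\E\exp(r\cdot\bar G^{(h)})\cdot\tilde\E\prod_{e\in F}\big(1+c\chi_e\psi_h(\pi(e))\big),
$$
where $\tilde\E$ refers to the uniform law on signs, reweighted in proportion to $\exp(r\cdot\bar G^{(h)})$. The exponent is linear in the signs, so they remain independent under $\tilde\E$.

Let $e\in F$, and let $z$ separate the component of $e$. By \eqref{eq:alone}, none of the $k_0$ signs $\sigma_{z,T}(e)$, $T\in\cT_z$, is shared with another dyad of $F$. Each such sign $\sigma$ is reweighted by $2^{r_e\sigma}$, so its mean is $(4^{r_e}-1)/(4^{r_e}+1)$. Thus $\pi_z(e)$ has mean $x_{r_e}$, and it is independent of the collection of all other $\pi_{z'}(e')$. The product under $\tilde\E$ is multi-affine in these variables. We may therefore replace $\pi_z(e)$ by $x_{r_e}$ for all such pairs $(e,z)$.

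After this replacement, at most $\nu$ coordinates of $\pi(e)$ differ from $x_{r_e}$. Whatever their values, $\psi_h(\pi(e))=\ind{r_e\ge h}$ by Fact~\ref{fact:flat}. So the expectation under $\tilde\E$ equals $\prod_{e\in F}\big(1+c\chi_e\ind{r_e\ge h}\big)$. Multiplying over $h$ gives
$$
\E\exp(r\cdot H^\chi)=\prod_{e\in F}(1+c\chi_e)^{r_e}\prod_{h=1}^{r_0}\E\exp(r\cdot\bar G^{(h)}).
$$
The lemma follows because $1+c\chi_e=\sqrt{1-c^2}\,\exp(b_0\chi_e)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forge}]
Let $\Lambda$ be either $\Gamma+H^\chi$ or $\Gamma+b_0\chi+R$. Put $w_e=\alpha\exp(\Lambda_e)$ and $\bar\alpha=\alpha\exp(C'+2C_0)$, so that $w_e\le\bar\alpha\le1$ for large $n$.

Under the log link, the edge probability is $P(w_e)$ with $P(w)=w$. Under the logit link it is $w_e/(1+w_e)$, and we replace it by $P(w_e)$ with $P(w)=\sum_{r=1}^{r_0}(-1)^{r-1}w^r$. Since $\alpha\le1/q$, the replacement changes the law of the network by at most $n^2\bar\alpha^{r_0+1}=O(1/q)$ in total variation. In both cases $0\le P(w)\le w$ on $[0,1]$.

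Generate the network in two stages. First draw $\Omega$ as in Lemma~\ref{lem:thin}, independently of $\Lambda$. Then keep each $e\in\Omega$ as an edge with probability $P(w_e)/\bar\alpha$. Given $\Omega$, the probability of an edge set $F\subseteq\Omega$ is
$$
\E\bigg[\prod_{e\in F}\frac{P(w_e)}{\bar\alpha}\prod_{e\in\Omega\setminus F}\Big(1-\frac{P(w_e)}{\bar\alpha}\Big)\bigg].
$$
This is a fixed linear combination of the moments $\E\exp(r\cdot\Lambda)$ with $r\in\{0,\dots,r_0\}^\Omega$. If $\Omega$ is thin, Lemma~\ref{lem:moments} shows that these moments are the same for both choices of $\Lambda$. By Lemma~\ref{lem:thin}, the total variation distance is $O(1/q)$, uniformly in $\chi$ and $\Gamma$.
\end{proof}

\subsubsection{Impossibility}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the design of Proposition~\ref{prop:forge}. Since $b_0<\eps$, we can choose a positive integer $\ell$ with $b=\ell b_0\in[b_*,b_*+\eps]$. Let $\tilde H^\chi$ be a sum of $\ell$ independent copies of $H^\chi$. Let $J=\lceil\eps^{-2}\rceil+1$ and $C=J\ell C_0$.

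In a sum with a bounded number of independent forged terms, we can apply Proposition~\ref{prop:forge} to one term at a time, conditioning on the others. Each $\tilde H^\chi$ can therefore be replaced by $b\chi$ plus $\ell$ independent copies of $R$, at a total cost of $o(1)$ in total variation.

For part~(b), take $H=\tilde H^{\chi}$ with $\chi=-\theta\theta^T$. After the replacement, $\Lambda$ is a sum of $\ell$ copies of $R$, whose law does not depend on $\theta$.

For part~(a), let $y_1=\theta$, and let $y_2,\dots,y_J$ be further independent uniform labelings. Take $H=\sum_{j\ge2}\tilde H^{\chi_j}$ with $\chi_j=y_jy_j^T$. This matrix lies in $V$, is independent of $\theta$, and satisfies $\|H\|_\infty\le C$. Given $y_1,\dots,y_J$, the law of $Y$ is uniformly within $o(1)$ of
$$
\cL\Big(b\sum_{j=1}^Jy_jy_j^T+R'\Big),
$$
where $R'$ is a sum of copies of $R$ and is independent of the labelings.

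In this second model, the $J$ labelings are exchangeable given $Y$. For any estimator $\hat\theta\in\{\pm1\}^n$, the overlaps $o_j=\langle\hat\theta,y_j\rangle/n$ therefore have the same distribution. The sum $\sum_jo_j^2$ is at most the spectral norm of the matrix $(\langle y_j,y_{j'}\rangle/n)_{j,j'}$, whose expectation is $1+o(1)$. Hence $\E o_1^2\le(1+o(1))/J$. Since $\err(\hat\theta,\theta)=(1-|o_1|)/2$, in the original model
$$
\E\,\err(\hat\theta,\theta)\ge\frac12-\frac1{2\sqrt J}-o(1)\ge\frac12-\eps
$$
for large $n$, uniformly over estimators. This expectation averages over finitely many values of $H$, drawn independently of $\theta$. The bound therefore holds for at least one nonrandom value.
\end{proof}

\end{document}
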